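\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\Synth}{\textsc{Synth}}

\title{Privacy-Preserving Public Information\\ for All Sequential Submodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can a regulator help players coordinate by publishing information that protects each player's privacy? Blum, Morgenstern, Sharma and Smith showed that private counters suffice when players are greedy and the value of a resource depends only on how often that resource has been used. We show that diminishing returns alone are enough.

Consider $n$ players who arrive in adversarial order, each choosing from a private subset of $m$ actions, with a publicly known monotone submodular welfare function. For every $\eps\le1$ we give an $\eps$-differentially private mechanism that evaluates this function polynomially many times and publishes a \emph{synthetic history} of play. Greedy responses to it are $O(\log n\log(nm)/\eps)$-competitive, with no additive loss and no supply assumption. For matroid rank welfare the ratio is $O(\log(nm)/\eps)$. This is optimal over all $\eps$-private public announcements and all strategies when $(\ln m/\eps)^2\le n\le\mathrm{poly}(m)$ and $\eps\ge m^{-1/25}$.

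For rational players, what the regulator observes is decisive. If it observes the players' available actions, the same guarantees hold in every Bayes--Nash equilibrium under every correlated prior. If it observes only their chosen actions, there is a resource-sharing game in which every equilibrium of every $\eps$-private mechanism loses a factor $\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

Investors who cannot see one another's positions may all crowd into the same trade. A regulator who sees the positions could warn them, but is bound to keep each position confidential. Blum, Morgenstern, Sharma and Smith~\cite{BMSS} modeled this tension as a sequential game with differentially private public announcements. For resource-sharing games, they showed that a noisy count of each resource's users gives greedy players a polylogarithmic competitive ratio. They closed by asking which features of a game make private dissemination useful, whether announcements other than counters can help, and what can be guaranteed for behavior that lies between greedy play and arbitrary undominated play.

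In this work we address all three questions. Crowding need not show up in any single count, since many different investments can carry the same exposure. We show that it can still be detected and announced privately whenever welfare has diminishing returns.

\subsection{Game Model}

There is a public set $E$ of $m\ge2$ actions and a public welfare function $f$ on multisets over $E$, with $f(\emptyset)=0$. We write $+$ for the sum of multisets, $\le$ for containment, and $f(Y\mid X)=f(X+Y)-f(X)$. We assume that $f$ is \emph{monotone submodular}, meaning that
\[
f(e\mid X)\ \ge\ f(e\mid X')\ \ge\ 0\qquad\text{for all } e\in E \text{ and } X\le X'.
\]
A monotone submodular set function is the special case in which repetitions are ignored.

Players $1,\dots,n$, with $n\ge2$, arrive in turn. Player $i$ has a private nonempty \emph{menu} $A_i\subseteq E$. The menus and their order are arbitrary, and are fixed before play. She chooses $a_i\in A_i$ and receives $f(a_i\mid S_{i-1})$, where $S_i=a_1+\dots+a_i$. The social welfare is $\SW=f(S_n)$, and $\OPT=\max\{f(o_1+\dots+o_n):o_i\in A_i\}$.

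The \emph{resource-sharing games} of~\cite{BMSS} are the separable case: a player who chooses resource $r$ after $c$ others receives $V_r(c)$, with $V_r$ nonnegative and nonincreasing. The general model also includes coverage, facility location and information gathering. In a \emph{matroid game}, $f$ is the rank function of a matroid.

\paragraph{Illustrative Example}
Let the actions be vectors in a finite vector space, and let $f$ be the dimension of their span. Player $i$ has menu $\{w_i,x_i\}$. The $x_i$ are linearly independent, while the $w_i$ are distinct nonzero vectors in an unknown plane. Every action is used at most once, so the state consists entirely of differences between counts of $0$ and $1$, which private counters must hide. If everyone chooses $w_i$, the welfare is at most $2$, although $\OPT=n$. Yet it would suffice to announce any two vectors that span the plane, including vectors that nobody chose.

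\subsection{Information Model}

Before each arrival, a mechanism makes a public announcement. Players do not otherwise see one another's actions. We distinguish two kinds of regulator.

{\bf Action-observing:} After player $i$ moves, the mechanism learns $a_i$. This is the model of~\cite{BMSS}.

{\bf Menu-observing:} After player $i$ moves, the mechanism learns both $a_i$ and $A_i$.

Our mechanisms announce \emph{synthetic histories}: multisets $\emptyset=T_1\le T_2\le\dots\le T_n$ over $E$, where $T_i$ is shown to player $i$ in place of $S_{i-1}$. Our lower bounds allow announcements of any form. Throughout, privacy means pure differential privacy with $0<\eps\le1$.

\subsection{Players' Behavior}

\begin{enumerate}
\item {\bf Greedy strategy:} Player $i$ takes the synthetic history at face value and chooses any $a\in A_i$ maximizing $f(a\mid T_i)$.
\item {\bf Bayesian strategies:} Before play, the menus and a private side signal for each player are drawn from a finitely supported common prior, with arbitrary correlations. Each player knows the prior, the mechanism and her position. Her strategy maps her menu, her signal and the announcements so far to a distribution over her menu. In a \emph{Bayes--Nash equilibrium}, nobody can raise her expected payoff by changing her strategy.
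\end{enumerate}
The competitive ratio is the worst-case value of $\OPT/\E[\SW]$, with $\E[\OPT]$ in the numerator when there is a prior. If the true history is published, greedy play is $2$-competitive~\cite{FNW}.

\subsection{Statement of Main Results}

Our main result is an $\eps$-private action-observing mechanism under which greedy play is
\[
O\!\left(\frac{\omega\log(nm)}{\eps}\right)\text{-competitive}
\]
in every submodular game (Theorem~\ref{thm:greedy}). Here $\omega$ is a parameter of $f$ that never exceeds $1+\ln n$, and equals $1$ for matroid games and resource-sharing games. The mechanism uses $f$ only through a value oracle.

We also prove a lower bound of $\Omega(\log m/\eps)$ for matroid games, assuming $n\ge(\ln m/\eps)^2$ and $\eps\ge m^{-1/25}$ (Theorem~\ref{thm:lower}). It holds even if the regulator observes menus and the players cooperate. If in addition $n\le\mathrm{poly}(m)$, the best competitive ratio for matroid games is therefore $\Theta(\log m/\eps)$, and the best ratio for general submodular games is determined up to a factor $O(\log n)$.

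For Bayesian players the two kinds of regulator differ sharply. One menu-observing mechanism, which does not know the prior, achieves the bound above in \emph{every} equilibrium under \emph{every} prior (Theorem~\ref{thm:bayes}). This remains true in valid utility games, where payoffs may depend on later players. In contrast, there is a resource-sharing game with $n+1$ resources in which every equilibrium of every $\eps$-private action-observing mechanism has ratio $\Omega(\sqrt n)$ (Theorem~\ref{thm:herd}).

Finally, suppose that payoffs lie in $[0,1]$ and that one more use of an action lowers its value by at most a sufficiently small multiple of $\eps\eta^4/\log(nm/\eta)$. Then greedy play achieves ratio $4$, with additive loss $O(\eta n)$ (Theorem~\ref{thm:large}).

\subsection{Related Work}

Blum et al.~\cite{BMSS} use private counters~\cite{DNPR,CSS} to obtain ratio $O(\log n\log(nm/\delta)/\eps)$ for resource sharing under $(\eps,\delta)$-privacy. In that special case, one logarithm can also be saved by using the later counters for sparse streams of Dwork et al.~\cite{DNRR}. Our contribution concerns games that are not separable, optimality, and rational play.

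Hsu et al.~\cite{HHRRW} introduced the billboard model, in which agents decode their allocations from a private public signal. Subsequent work treats convex and packing programs~\cite{HHRW,HZ}, graph matchings~\cite{DLLZ} and adversarial online allocation~\cite{YZMR}. These algorithms coordinate agents through an explicit list of resources or constraints, and their guarantees are meaningful when capacities are large enough. A function given by a value oracle offers no such list. Work on private submodular maximization, both offline~\cite{GLMRT,GKKMS} and under continual observation~\cite{CHU}, has a sensitive objective and a public feasible region; in our problem the roles are reversed. Private algorithms for linear spans~\cite{SS,KMMST,MY} solve a one-shot relative of our example under approximate privacy. We know of no earlier polylogarithmic guarantee for general submodular games with private menus.

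Kearns et al.~\cite{KPRU} use private mediators, which send individual recommendations, to implement equilibria of large games. Valid utility games are due to Vetta~\cite{Vetta}. Fujii~\cite{Fujii} showed that under correlated priors their equilibria lose a factor $\Theta(\sqrt n)$ in the worst case. Theorem~\ref{thm:bayes} reduces this loss to a polylogarithm, for polynomially many actions and constant $\eps$, using only private public announcements. Its last step is the usual smoothness argument~\cite{Vetta,Roughgarden}. The failure in Theorem~\ref{thm:herd} is a form of herding~\cite{Banerjee,BHW}.

We borrow several techniques. Charging a person's total influence on the selected outputs is an idea of Gupta et al.~\cite{GLMRT}. Ghazi et al.~\cite{GKKMS} applied it to repeated threshold tests, and showed that subsampling turns the resulting one-sided guarantee into pure privacy. Our privacy proof follows their template. Splitting data into groups comes from sample-and-aggregate~\cite{NRS}. What we add is a score based on submodular overlap, whose symmetry yields both privacy and welfare. Our lower bound combines a packing argument~\cite{HT} with a variant of the matroids of Balcan and Harvey~\cite{BH}. Hiding one useful action among crowded ones is a device from communication lower bounds for matching~\cite{DNO,CLRRW}.

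\section{Privacy-preserving public histories}

A player's \emph{input} is what the mechanism learns from her. Once her menu, signal and coins are fixed, her input is a function $d_i$ of the announcements she has seen. We use the adaptive privacy notion of~\cite{BMSS}, with $\delta=0$.

\begin{definition}\label{def:privacy}
A mechanism is \emph{$\eps$-private} if, for all functions $d_1,\dots,d_n$, replacing one of them by any other function changes the probability of each set of announcement sequences by a factor of at most $e^\eps$.
\end{definition}

Call $v_i=f(a_i\mid T_i)$ the \emph{perceived value} of player $i$. We do not ask that each perceived value be close to the true payoff. Two aggregate conditions suffice.

\begin{definition}\label{def:accuracy}
A synthetic history is \emph{$\beta$-accurate} for the actions $a_1,\dots,a_n$ if
\[
f(T_n)\ \le\ \sum_{i=1}^n v_i\ \le\ \beta f(S_n).
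\]
\end{definition}

The first inequality limits how much value the history declares to be used up. The second limits how much value players believe in but do not receive.

We use three elementary facts. The marginal $f(Y\mid X)$ is nonincreasing in $X$. It is at most $\sum_{e\in Y}f(e\mid X)$, counted with multiplicity. Finally, the \emph{overlap} of $Y$ and $Z$ given $X$ is symmetric:
\begin{equation}\label{eq:sym}
f(Y\mid X)-f(Y\mid X+Z)\ =\ f(Z\mid X)-f(Z\mid X+Y)\ \ge\ 0.
\end{equation}

Our bounds depend on how often the same welfare can be counted at different scales of value.

\begin{definition}
For a multiset $S$ and $t>0$, let $N(S,t)$ be the largest $r$ for which there are actions with $e_1+\dots+e_r\le S$ and $f(e_h\mid e_1+\dots+e_{h-1})\ge t$ for all $h\le r$. The \emph{spread} $\omega$ of $f$ is the least number $\omega\ge1$ such that $\int_0^\infty N(S,t)\,dt\le\omega f(S)$ whenever $|S|\le n$.
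\end{definition}

\begin{lemma}\label{lem:spread}
Every game has $\omega\le1+\ln n$. If all nonzero marginals $f(e\mid X)$ lie within a factor $\Delta$ of one another, then $\omega\le1+\ln\Delta$. Matroid games and resource-sharing games have $\omega=1$.
\end{lemma}

\begin{proof}
We have $N(S,t)\le\min\{n,f(S)/t\}$, and $N(S,t)=0$ for $t>f(S)$. Integrating gives the first claim. If the nonzero marginals lie in $[c,c\Delta]$, then $N(S,t)\le f(S)/\max\{c,t\}$, and $N(S,t)=0$ for $t>c\Delta$. This gives the second claim, and matroids have $\Delta=1$. In a resource-sharing game where $S$ contains $x_r$ copies of $r$, we have $N(S,t)=\sum_r|\{0\le c<x_r:V_r(c)\ge t\}|$, whose integral is $f(S)$.
\end{proof}

\section{Submodular Games}

In Section~\ref{sec:synth} we construct an $\eps$-private action-observing mechanism, \Synth. Given $\gamma\in(0,1)$, it is $\beta$-accurate with probability at least $1-\gamma$, where $\beta=O(\omega\log(nm/\gamma)/\eps)$ (Theorem~\ref{thm:synth}). Here we derive the consequences for welfare and the limits on improving them.

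\subsection{Private histories and the greedy strategy}

\begin{theorem}\label{thm:greedy}
In every submodular game and for all menus, greedy play under \Synth\ satisfies, with probability at least $1-\gamma$,
\[
\OPT\ \le\ 2\beta\cdot\SW\ =\ O\!\left(\frac{\omega\log(nm/\gamma)}{\eps}\right)\SW.
\]
In particular, the competitive ratio is $O(\log n\log(nm)/\eps)$ in general, and $O(\log(nm)/\eps)$ for matroid games and resource-sharing games.
\end{theorem}

\begin{proof}
Let $o_1,\dots,o_n$ be optimal. Since $T_i\le T_n$ and player $i$ is greedy, $f(o_i\mid T_n)\le f(o_i\mid T_i)\le v_i$. Therefore
\begin{equation}\label{eq:greedy}
\OPT\ \le\ f(T_n)+\sum_i f(o_i\mid T_n)\ \le\ f(T_n)+\sum_i v_i .
\end{equation}
If the history is $\beta$-accurate, the right side is at most $2\beta f(S_n)$. For the last statement, take $\gamma=1/2$ and apply Lemma~\ref{lem:spread}.
\end{proof}

The logarithmic loss is not caused by greedy behavior or by the form of our announcements. We prove the following in Appendix~\ref{app:lower}.

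\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, $m^{-1/25}\le\eps\le1$ and $n\ge(\ln m/\eps)^2$. There are a matroid game on $m$ actions and a prior on menus, with no side signals, such that every $\eps$-private menu-observing mechanism and every strategy profile satisfy
\[
\E[\OPT]\ \ge\ \Omega\!\left(\frac{\log m}{\eps}\right)\E[\SW].
\]
\end{theorem}

\subsection{Private histories and Bayesian strategies}

A rational player may distrust an action that looks free. If everyone avoids it, the regulator never collects enough evidence to say whether it is free. This defeats every action-observing mechanism, even one designed for the prior.

\begin{theorem}\label{thm:herd}
For every $n\ge4$ there are a resource-sharing game with $n+1$ resources and a prior on menus with the following property. Under every $\eps$-private action-observing mechanism with $\eps\le1$, every Bayes--Nash equilibrium has $\SW\le5\sqrt n$ almost surely, while $\OPT\ge n$.
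\end{theorem}

\begin{proof}
Let $K=\lceil\sqrt n\rceil$. Resource $0$ pays $3/K$ to each of its users. Each of the resources $1,\dots,n$ pays $1$ to its first user and $0$ afterwards. Let $x_1,\dots,x_n$ be a uniformly random permutation of $[n]$. Player $i\le K$ has menu $\{x_i\}$, and player $i>K$ has menu $\{0,x_1,\dots,x_K,x_i\}$. There are no side signals. Assigning $x_i$ to player $i$ shows that $\OPT\ge n$.

We prove by induction that each player $i>K$ chooses $0$ almost surely. By the induction hypothesis, the inputs before her arrival are $(x_1,\dots,x_K,0,\dots,0)$. Condition on $A_i=B\cup\{0\}$, where $B\subseteq[n]$, and take distinct $r,r'\in B$. Exchanging the labels $r$ and $r'$ is a bijection between the permutations with $x_i=r$ and those with $x_i=r'$. It preserves $A_i$ and changes exactly one of the inputs. Hence, for every event $H$ determined by the announcements that player $i$ sees,
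\[
\Pr[x_i=r,\ H\mid A_i]\ \le\ e^\eps\Pr[x_i=r',\ H\mid A_i].
\]
Since $|B|=K+1$, her posterior probability that $x_i=r$ is almost surely at most $e^\eps/(K+1)<3/K$. Resource $r\in B$ pays her $1$ if $r=x_i$ and $0$ otherwise, so she strictly prefers resource $0$. This completes the induction, and the welfare is $K+3(n-K)/K\le5\sqrt n$.
\end{proof}

A menu-observing regulator can collect the missing evidence itself, by recording what each player \emph{would have} chosen had she been greedy. The mechanism \emph{Shadow}-\Synth\ computes
\[
g_i\in\arg\max_{a\in A_i}f(a\mid T_i)
\]
with a fixed tie-breaking rule. It feeds $g_i$ to \Synth, run with $\gamma=1/2$, and ignores $a_i$.

Its guarantee does not need payoffs to depend only on the past. Following Vetta~\cite{Vetta}, call payoffs $u_1,\dots,u_n$ \emph{valid} if every action profile $a$, with $S=\sum_ia_i$, satisfies
\[
\sum_iu_i(a)\le f(S)\qquad\text{and}\qquad u_i(a)\ge f(a_i\mid S-a_i)\quad\text{for all }i.
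\]
The payoffs $f(a_i\mid S_{i-1})$ are valid. So are market-sharing payoffs, where all users of a resource split its value equally. Welfare is still measured by $f(S)$.

\begin{theorem}\label{thm:bayes}
The menu-observing mechanism Shadow-\Synth\ is $\eps$-private. For all valid payoffs and every prior on menus and side signals, every Bayes--Nash equilibrium satisfies
\[
\E[\OPT]\ \le\ O\!\left(\frac{\omega\log(nm)}{\eps}\right)\E[\SW].
\]
\end{theorem}

\begin{proof}
The action $g_i$ is a function of player $i$'s input and the announcements, so privacy follows from that of \Synth. Let $G=\sum_ig_i$. For each menu profile, Theorem~\ref{thm:greedy} gives $\E f(G)\ge\OPT/(4\beta)$.

Let $a$ be the random action profile in equilibrium, and let $S=\sum_ia_i$. Player $i$ can compute $g_i$, so playing it is an available deviation. This deviation changes no announcement, and therefore no other player's action. Thus
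\[
\E u_i(a)\ \ge\ \E u_i(g_i,a_{-i})\ \ge\ \E f(g_i\mid S-a_i)\ \ge\ \E f(g_i\mid S).
\]
Summing over $i$ gives $\E f(S)\ge\E f(G\mid S)\ge\E f(G)-\E f(S)$. Hence $\E[\OPT]\le8\beta\,\E f(S)$.
\end{proof}

\section{Private Synthetic Histories from Submodular Overlap}\label{sec:synth}

The mechanism secretly stores a random sample of the actions, divided into $k$ groups. It appends an action $e$ to the public history when much of the remaining value of $e$ overlaps with many of the groups. Whether anyone has played $e$ itself is irrelevant.

By~\eqref{eq:sym}, the evidence that a stored action $a$ contributes for $e$ equals the value that $a$ loses when $e$ is appended. An action can lose its value only once. Its total influence on all appended actions is therefore bounded, however many of them there are. To compare influences in the right units, we keep separate groups for each scale of value. The \emph{level} of a number $v>0$ is the integer $\ell$ with $2^{\ell-1}<v\le2^\ell$.

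\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1: \Synth}

\smallskip
Set $k=8\lceil\log_2(4nm/\gamma)\rceil$ and $p=\eps/3$. The history $T$ and the groups $R_{\ell,j}$, for $\ell\in\mathbb Z$ and $j\in[k]$, start empty. In round $i=1,\dots,n$:
\begin{enumerate}
\item Announce $T_i=T$, receive $a_i$, and let $v_i=f(a_i\mid T)$.
\item Draw a secret coin $c_i$, equal to $0$ with probability $1-p$ and to each $j\in[k]$ with probability $p/k$. If $c_i\ne0$ and $v_i>0$, store $a_i$ in $R_{\ell,c_i}$, where $\ell$ is the level of $v_i$.
\item If $|T|=n$, end the round. Otherwise \emph{scan} the actions $e$ with $f(e\mid T)>0$ in a fixed order. To test $e$, let $\ell$ be the level of $f(e\mid T)$, compute
\[
s(e)=2^{-\ell}\sum_{j=1}^k\bigl(f(e\mid T)-f(e\mid T+R_{\ell,j})\bigr),
\]
and \emph{accept} $e$ with probability $\min\{1,2^{s(e)-k/4}\}$, using fresh randomness.
\item At the first acceptance, set $T\leftarrow T+e$ and restart Step 3. If a whole scan accepts nothing, end the round.
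\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:synth}
\Synth\ is $\eps$-private and evaluates $f$ at most $O(nm\log(nm/\gamma))$ times. For all strategies of the players, with probability at least $1-\gamma$ its history is $\beta$-accurate, where $\beta=288\,\omega k/p=O(\omega\log(nm/\gamma)/\eps)$.
\end{theorem}

Each scan either ends a round or enlarges $T$. There are thus at most $2n$ scans and $2nm$ tests, which gives the bound on evaluations. The next three lemmas prove the rest of the theorem.

\begin{lemma}\label{lem:privacy}
\Synth\ is $\eps$-private.
\end{lemma}

\begin{proof}
Fix the functions $d_1,\dots,d_n$, a player $i$, and all coins $c_h$ with $h\ne i$. A \emph{transcript} $\tau$ lists the tests in each round and their outcomes. The identity and level of the next test depend only on earlier outcomes. A transcript determines all announcements, and hence all actions. Let $P_c(\tau)$ be its probability given $c_i=c$. When $c_i=0$, the action $a_i$ is never used, so $P_0$ does not depend on $d_i$. We claim that
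\begin{equation}\label{eq:onesided}
P_c(\tau)\le2P_0(\tau)\qquad\text{for all }c\in[k].
\end{equation}

Fix $\tau$, and let $a$ be the action of player $i$ along it. If $v_i=0$, the two probabilities are equal. Otherwise let $\ell$ be the level of $v_i$. Along $\tau$, the executions with $c_i=c$ and $c_i=0$ differ only by one copy of $a$ in $R_{\ell,c}$. So only tests at level $\ell$ in rounds $i,\dots,n$ are affected. Consider such a test of an action $e$, and let $X$ be the current value of $T+R_{\ell,c}$ in the execution with $c_i=0$. By~\eqref{eq:sym}, the presence of $a$ raises the score by
\[
\theta=2^{-\ell}\bigl(f(e\mid X)-f(e\mid X+a)\bigr)=2^{-\ell}\bigl(f(a\mid X)-f(a\mid X+e)\bigr)\ge0.
\]
A rejection therefore becomes no more likely, and an acceptance becomes at most $2^\theta$ times more likely.

List the affected tests that accept as $(e_t,X_t,\theta_t)$ for $t=1,2,\dots$. Both $T$ and $R_{\ell,c}$ only grow, and $e_t$ is added to $T$. Hence $X_1\ge T_i$ and $X_{t+1}\ge X_t+e_t$. It follows that $f(a\mid X_{t+1})\le f(a\mid X_t+e_t)$, so the sum telescopes:
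\[
\sum_t\theta_t\ \le\ 2^{-\ell}f(a\mid T_i)\ \le\ 1.
\]
Multiplying over the tests proves~\eqref{eq:onesided}.

Averaging over $c_i$, the probability of $\tau$ lies between $(1-p)P_0(\tau)$ and $(1+p)P_0(\tau)$, whatever $d_i$ is. Since $p\le1/3$, we have $(1+p)/(1-p)\le e^{3p}=e^\eps$. Averaging over the other coins completes the proof.
\end{proof}

Call an acceptance \emph{spurious} if its score is below $k/8$.

\begin{lemma}\label{lem:spurious}
With probability at least $1-\gamma/2$ there is no spurious acceptance. In that case $f(T_n)\le\sum_iv_i$, and at the start of each round every $e$ with $f(e\mid T)>0$ has $s(e)<k/4$.
\end{lemma}

\begin{proof}
Given the past, a test produces a spurious acceptance with probability at most $2^{-k/8}\le\gamma/(4nm)$. There are at most $2nm$ tests, which proves the first claim.

Assume that no acceptance is spurious, and consider the nonnegative potentials
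\[
\Phi=\sum_{\ell,j}f(R_{\ell,j}\mid T),\qquad\Psi=\sum_{\ell,j}2^{-\ell}f(R_{\ell,j}\mid T).
\]
Both start at $0$. Storing $a_i$ in $R_{\ell,j}$ raises $\Phi$ by $f(a_i\mid T+R_{\ell,j})\le v_i$, and raises $\Psi$ by at most $1$. Accepting $e$ at level $\ell$ raises no term of either potential. By~\eqref{eq:sym}, it lowers $\sum_jf(R_{\ell,j}\mid T)$ by exactly $2^\ell s(e)$. So it lowers $\Phi$ by at least $(k/8)f(e\mid T)$ and $\Psi$ by at least $k/8$.

Summing over acceptances shows that, at all times, $f(T)\le(8/k)\sum_iv_i$ and $|T|\le8n/k$. As $k>8$, we obtain $f(T_n)\le\sum_iv_i$, and $|T|$ never reaches $n$. Every round thus ends with a scan that accepts nothing. An action with $s(e)\ge k/4$ would have been accepted with certainty in that scan. At the start of the first round, all scores are $0$.
\end{proof}

\begin{lemma}\label{lem:perceived}
With probability at least $1-\gamma$, there is no spurious acceptance and $\sum_iv_i\le288(k/p)\,\omega f(S_n)$.
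\end{lemma}

\begin{proof}
The level of a player with $v_i>0$ is the level of $v_i$. Call her \emph{regular} if $s(a_i)<k/4$ at the start of her round. Regularity is determined before $c_i$ is drawn. For a regular player of level $\ell$, at that moment,
\[
\sum_{j=1}^kf(a_i\mid T+R_{\ell,j})\ =\ kv_i-2^\ell s(a_i)\ >\ k2^\ell/4.
\]
Every term is at most $2^\ell$, so at least $k/8$ of the terms are at least $2^{\ell-3}$. Call her a \emph{witness} if she is stored in one of the corresponding groups. Given the past, a regular player becomes a witness with probability at least $p/8$.

We first show that each level has enough witnesses. Fix $h\in[n]$. Let $M_h$ count the regular players $i\ge h$ who have the same level as $h$, with $M_h=0$ if $v_h=0$. Let $Z_h$ count the witnesses among them. Each player counted by $M_h$ multiplies the running value of $2^{pM_h/16-Z_h}$ by a factor whose conditional mean is at most $2^{p/16}(1-p/16)\le1$. Hence $\E\,2^{pM_h/16-Z_h}\le1$. By Markov's inequality and a union bound, except with probability $n2^{-k/8}\le\gamma/2$,
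\begin{equation}\label{eq:witness}
M_h\le\frac{16}{p}\Bigl(Z_h+\frac k8\Bigr)\qquad\text{for all }h\in[n].
\end{equation}

Assume that~\eqref{eq:witness} holds and that no acceptance is spurious. By Lemma~\ref{lem:spurious}, every player with $v_i>0$ is regular. Consider a level $\ell$ with $n_\ell\ge1$ players, and let $h$ be the first of them, so that $M_h=n_\ell$.

Take the witnesses stored in one group $R_{\ell,j}$, in order of arrival. By submodularity, the action of each has marginal value at least $2^{\ell-3}$ given the actions of the earlier ones. Hence $Z_h\le kN(S_n,2^{\ell-3})$. Also $N(S_n,2^{\ell-3})\ge1$, because $f(a_h)\ge v_h>2^{\ell-1}$. So~\eqref{eq:witness} gives $n_\ell\le18(k/p)N(S_n,2^{\ell-3})$. Since $N(S_n,t)$ is nonincreasing in $t$,
\[
\sum_iv_i\ \le\ \sum_\ell2^\ell n_\ell\ \le\ \frac{18k}{p}\sum_\ell16\int_{2^{\ell-4}}^{2^{\ell-3}}N(S_n,t)\,dt\ \le\ \frac{288k}{p}\,\omega f(S_n).\qedhere
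\]
\end{proof}

\section{Extensions}

In the game of Theorem~\ref{thm:lower}, one player can exhaust an action. When each action can absorb many players, a constant ratio is possible up to a small loss per player. Call a game \emph{$\lambda$-large} if $f(e)\le1$ and $f(e\mid X)-f(e\mid X+e)\le\lambda$ for all $e$ and $X$. This generalizes the large-supply assumption used in private allocation~\cite{HHRRW}.

\begin{theorem}\label{thm:large}
There is an absolute constant $c>0$ such that, for all $0<\eta\le1/2$ and $0<\eps\le1$, some $\eps$-private action-observing mechanism has the following guarantee. In every $\lambda$-large submodular game with $\lambda\le c\,\eps\eta^4/\ln(2nm/\eta)$, greedy play satisfies
\[
\OPT\ \le\ 4\,\E[\SW]+18\eta n.
\]
The mechanism evaluates $f$ at most $O(nm\eta^{-2}\log(nm/\eta))$ times.
\end{theorem}

The proof, in Appendix~\ref{app:large}, adapts \Synth\ to append actions in batches.

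\section{Discussion and Open Problems}

Diminishing returns are enough for private public information to recover a polylogarithmic fraction of the optimal welfare, when there are polynomially many actions and $\eps$ is constant. For greedy players, the regulator only needs to see what they did. For rational players that can be insufficient, whereas seeing what they could have done always suffices.

Several questions remain. For general submodular games, we do not know whether the factor $\omega\le1+\ln n$ is necessary. Both of our negative results use pure privacy, and $(\eps,\delta)$-privacy might allow better ratios or remove the dependence on $m$. The matroid in Theorem~\ref{thm:lower} is not separable, so that theorem does not determine the best ratio for resource sharing. Finally, Theorem~\ref{thm:bayes} assumes that the regulator sees true menus. When payoffs depend only on the past, a player gains nothing by misreporting hers. When they depend on later players she might, and we do not know what can be guaranteed in that case.

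\appendix

\section{Lower Bound for Matroid Games}\label{app:lower}

We prove Theorem~\ref{thm:lower}. We build a matroid with many sets of low rank, and choose one of them in secret. Each menu hides one useful action among members of the secret set. Any fixed way of choosing from menus works for only a tiny fraction of the possible secrets, and privacy prevents the mechanism from finding one that works.

Set
\[
L=\Bigl\lfloor\frac{\ln m}{32\eps}\Bigr\rfloor,\qquad K=16L,\qquad n_0=LK,\qquad s=\lceil L^4K\ln m\rceil,\qquad D=m^{2L}=m^{K/8}.
\]
Then $n_0\le n$. Since $L\le m^{1/25}\ln m$, for large $m$ we have $L\ge2$ and
\begin{equation}\label{eq:params}
n_0^2\ \le\ n_0s\ \le\ (4Ls)^2\ \le\ \sqrt m.
\end{equation}

A \emph{random menu} for a list $W\in E^s$ is the set consisting of the entries at $L-1$ distinct uniformly random positions of $W$, together with an independent uniform action $x\in E$. A \emph{rule} $\sigma$ selects an element from each nonempty subset of $E$ of size at most $L$. There are at most $m^{m^L}$ rules. Let $\varphi_\sigma(W)$ be the probability that, on a random menu for $W$, the selected action differs from all the $L-1$ entries taken from $W$. Given lists $W_1,\dots,W_D$ and $J\subseteq[D]$, write $W(J)$ for the set of actions that appear in the lists indexed by $J$.

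\begin{lemma}\label{lem:lists}
There are lists $W_1,\dots,W_D\in E^s$ such that:
\begin{enumerate}
\item[(a)] $|W(J)|\ge(s-K/2)|J|$ whenever $|J|\le4L$;
\item[(b)] for every rule $\sigma$, fewer than $2m^L$ indices $j$ have $\varphi_\sigma(W_j)\ge2/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. If (a) fails for a set $J$ of size $t\ge1$, then at least $Kt/2$ of its $st$ entries repeat an earlier entry. By~\eqref{eq:params}, this has probability at most
\[
\binom{st}{Kt/2}\Bigl(\frac{st}{m}\Bigr)^{Kt/2}\ \le\ m^{-Kt/4}\ =\ D^{-2t}.
\]
So (a) fails with probability at most $\sum_{t\ge1}D^{-t}<1/2$.

Fix a rule $\sigma$. When $W$ is uniform, the $L$ entries that form a random menu are independent and uniform. The $L$ events that $\sigma$ selects an action equal to one given entry and to no other entry are disjoint and equally likely. Hence $\E\varphi_\sigma(W)\le1/L$.

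McDiarmid's inequality~\cite{McD} states that a function of $s$ independent variables, each of which can change it by at most $d$, exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(sd^2))$. One entry of $W$ changes $\varphi_\sigma(W)$ by at most $L/s$. Therefore
\[
\Pr[\varphi_\sigma(W)\ge2/L]\ \le\ e^{-2s/L^4}\ \le\ m^{-2K}\ \le\ \frac1{Dm}.
\]
The probability that this happens for at least $2m^L$ of the $D$ independent lists is at most $m^{-2m^L}$. By a union bound over rules, (b) fails with probability at most $m^{-m^L}<1/2$.
\end{proof}

Fix such lists. For $X\subseteq E$ and $J\subseteq[D]$, define
\[
Q(X,J)=|X\cup W(J)|-(s-K)|J|,\qquad f(X)=\min\Bigl\{n_0,\ \min_{|J|\le2L}Q(X,J)\Bigr\}.
\]
By Lemma~\ref{lem:lists}(a),
\begin{equation}\label{eq:Q}
Q(X,J)\ \ge\ |X\setminus W(J)|+K|J|/2\qquad\text{whenever }|J|\le4L.
\end{equation}

\begin{lemma}\label{lem:matroid}
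The function $f$ is a matroid rank function, and $f(W(\{j\}))\le K$ for every $j$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:Q} and the choice $J=\emptyset$ give $f(\emptyset)=0$. The function is integer-valued, and adding an element raises it by $0$ or $1$. Taking $J=\{j\}$ gives $f(W(\{j\}))\le K$. It remains to show that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$.

If $f(X)$ or $f(Y)$ equals $n_0$, this follows from monotonicity. Otherwise write $f(X)=Q(X,J)$ and $f(Y)=Q(Y,J')$, with $|J|,|J'|\le2L$. On the disjoint union of $E$ and $[D]$, the function $Q$ is a coverage function minus a modular function, and so it is submodular. Thus
\[
f(X)+f(Y)\ \ge\ Q(X\cup Y,J\cup J')+Q(X\cap Y,J\cap J').
\]
The last term is at least $f(X\cap Y)$. If $|J\cup J'|\le2L$, the first term on the right is at least $f(X\cup Y)$ by definition. Otherwise~\eqref{eq:Q} shows that it is at least $KL=n_0\ge f(X\cup Y)$.
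\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $j$ uniformly from $[D]$. Give the first $n_0$ players independent random menus for $W_j$, with extra actions $x_1,\dots,x_{n_0}$. Give each remaining player the menu containing only the first entry of $W_j$.

We first bound the optimum. By~\eqref{eq:params}, except with probability
\[
\frac{n_0^2}{m}+D\Bigl(\frac{n_0s}{m}\Bigr)^{K/2}\ \le\ m^{-1/2}+D^{-1}\ \le\ \frac12,
\]
the $x_i$ are distinct and no list contains more than $K/2$ of them. For $X=\{x_1,\dots,x_{n_0}\}$, inequality~\eqref{eq:Q} then gives $Q(X,J)\ge n_0$ whenever $|J|\le2L$. So $f(X)=n_0$, and $\E[\OPT]\ge LK/2$.

We now bound the welfare. Fix the players' coins, including any shared ones. For $i\le n_0$, the strategy of player $i$ and the announcements she sees determine a rule $\sigma_i$. Let $\nu$ be the distribution of those announcements when the mechanism receives some fixed reference sequence of inputs. Only the first $i-1$ inputs affect them. Applying Definition~\ref{def:privacy} to each of these players in turn, their distribution under any menu profile is at most $e^{\eps n_0}\nu$. The same bound therefore holds conditionally on $j$. By Lemma~\ref{lem:lists}(b) and $\eps n_0\le(L/2)\ln m$,
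\[
\Pr[\varphi_{\sigma_i}(W_j)\ge2/L]\ \le\ e^{\eps n_0}\,\frac{2m^L}{D}\ \le\ 2m^{-L/2}\ \le\ \frac1L.
\]
Given $j$, the menu $A_i$ is independent of $\sigma_i$. So player $i$ chooses an action outside $W_j$ with probability at most $\E\varphi_{\sigma_i}(W_j)\le3/L$.

By Lemma~\ref{lem:matroid}, the actions in $W_j$ contribute at most $K$ in total, and each other action contributes at most $1$. Thus $\E[\SW]\le K+3n_0/L=4K$, and $\E[\OPT]\ge(L/8)\,\E[\SW]$.
\end{proof}

\section{Analysis for Large Games}\label{app:large}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Set $k=\lceil\eta^{-2}\ln(2nm/\eta)\rceil$, $q=\lceil3/(\eps\eta)\rceil$, $p=1/q$ and $b=kq$. If the constant $c$ is small enough, then $b\lambda\le\eta$. Write $bX$ for $b$ copies of $X$, and let $F(X)=f(bX)/b$. This function is monotone submodular, and
\[
f(e\mid bX)-\eta\ \le\ F(e\mid X)\ \le\ 1.
\]

We modify \Synth\ as follows. There are no levels, and $a_i$ is stored in $R_{c_i}$ whenever $c_i\ne0$. A scan tests all $e\in E$, using the score
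\[
s(e)=\sum_{j=1}^k\bigl(\tfrac12F(e\mid T)-F(e\mid T+R_j)\bigr)
\]
and the acceptance probability $\min\{1,\exp(\eta(s(e)-2\eta k))\}$. The announced history is $bT$, so $v_i=f(a_i\mid bT_i)$. As before, there are at most $2nm$ tests, each using $O(k)$ evaluations.

\emph{Privacy.} The telescoping argument of Lemma~\ref{lem:privacy}, applied to $F$, shows that one stored action lowers no score and raises the scores of accepted tests by at most $1$ in total. Hence
\begin{equation}\label{eq:eta}
P_j(\tau)\le e^\eta P_0(\tau)\qquad\text{for all }j\in[k].
\end{equation}
Since $e^\eta\le2$ and $p\le\eps/3$, the mechanism is $\eps$-private.

\emph{Comparing the optimum with the groups.} Call an acceptance spurious if $s(e)<\eta k$. The probability that one occurs is at most $2nm\,e^{-\eta^2k}\le\eta$. Let $\Phi=\sum_jF(R_j\mid T)$. Let $z_i\in[0,1]$ be the increase in $\Phi$ caused by storing $a_i$, with $z_i=0$ if $a_i$ is not stored.

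By~\eqref{eq:sym}, an acceptance lowers $\Phi$ by $s(e)+kF(e\mid T)/2$. Also $\eta k>1$. So, as long as no acceptance is spurious, we have $|T|<n$ and
\[
f(bT)\ =\ bF(T)\ \le\ 2q\sum_iz_i.
\]
If no spurious acceptance precedes round $i$, then $s(a_i)<2\eta k$ at the start of that round. Conditioning on everything before $c_i$ is drawn, we obtain
\[
q\,\E[z_i\mid\text{past}]\ =\ \frac1k\sum_jF(a_i\mid T_i+R_j)\ \ge\ \tfrac12F(a_i\mid T_i)-2\eta.
\]
Thus $v_i\le2q\,\E[z_i\mid\text{past}]+5\eta$.

Apply~\eqref{eq:greedy} to the history $bT$ when no acceptance is spurious, and use $\OPT\le n$ otherwise. Submodularity gives $\sum_iz_i\le\sum_jF(R_j)$ for the final groups. Taking expectations,
\begin{equation}\label{eq:groups}
\OPT\ \le\ 4q\,\E\sum_iz_i+6\eta n\ \le\ \frac4k\sum_{j=1}^k\E f(bR_j)+6\eta n.
\end{equation}

\emph{Comparing the groups with the true history.} Fix $j$ and any coins that the players use to break ties. Let $\xi_i$ indicate that $c_i=j$, which has probability $1/b$. Define
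\[
X_i=\sum_{h<i}b\,\xi_ha_h+\sum_{h>i}a_h,\qquad Y_i=f(a_i\mid X_i)\in[0,1].
\]
Replacing $a_i$ by $b\,\xi_ia_i$ for $i=1,\dots,n$ in turn gives
\[
f(bR_j)-f(S_n)\ =\ \sum_i\bigl(f(b\,\xi_ia_i\mid X_i)-f(a_i\mid X_i)\bigr)\ \le\ \sum_i(b\,\xi_i-1)Y_i.
\]
The variable $Y_i$ is a function of the transcript and the coins other than $c_i$. So~\eqref{eq:eta} yields
\[
\E[b\,\xi_iY_i]\ =\ \E[Y_i\mid c_i=j]\ \le\ e^\eta\,\E[Y_i\mid c_i=0]\ \le\ \frac{e^\eta}{1-p}\,\E Y_i\ \le\ \E Y_i+3\eta,
\]
where the last step uses $p\le\eta/3$ and $\eta\le1/2$. Hence $\E f(bR_j)\le\E[\SW]+3\eta n$. Substituting into~\eqref{eq:groups} proves the theorem.
\end{proof}

\end{document}
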